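# Uniform-in-Time Particle Convergence for Gaussian SVGD with a Dimension-Free Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Projected Gaussian Stein variational gradient descent (SVGD) with kernel $K_1(x,y)=x^\top y+1$ is known to follow its mean-field limit for all time at the Gaussian matching rate $r_d(N)$, with a constant whose dependence on the dimension is uncontrolled [1]. We determine that dependence. Suppose that the Hessian of the potential and the initial covariance have spectra in $[\Lambda^{-1},\Lambda]$, that the mode and the initial mean have norm at most $\sqrt{\Lambda d}$, and that the initial particles are i.i.d. Gaussian. Then the empirical law $\zeta_{N,t}$ and the mean-field law $\rho_t$ satisfy
$$\mathbb E\Big[\sup_{t\ge0}W_2^2(\zeta_{N,t},\rho_t)\Big]\le C\,d\,r_d(N),$$
where $C$ depends only on $\Lambda$. The order, which is $dN^{-2/d}$ for $d\ge3$, is sharp jointly in $d$ and $N$. The bound holds for every $N\ge1$, for both projected and ordinary SVGD with this kernel, and for their Euler schemes with a capped step of size at most $N^{-1/2}$. In the range $N\ge\exp(C\sqrt d\log(ed))$, the ratio of this error to the largest error of independent sampling from $\rho_t$ tends to one as $N\to\infty$, uniformly in $d$. The proof rests on an all-time stability estimate with constant $\exp(C\sqrt d\log(ed))$. No polynomial constant is possible: on some smooth targets of condition number at most three, the projected system amplifies the sampling error of the mean by $\exp(cd^{1/4})$.

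## 1 Introduction and prior result

We begin with the theorem to be improved, the difficulty in high dimension, and a summary of what is proved. Precise statements are in Section 2.

With the bilinear kernel $K_1$, SVGD [11] moves all particles by a common affine velocity field, and its mean-field flow preserves Gaussian laws. Liu, Ghosal, Balasubramanian, and Pillai [13] proved uniform-in-time particle convergence for Gaussian targets and conjectured it for general ones. The paper [1] settled the case of strongly convex potentials with bounded Hessian. Its Theorem 2.2 states that
$$\mathbb E\Big[\sup_{t\ge0}W_2^2(\zeta_{N,t},\rho_t)\Big]\le C(d,V,\mu_0,\Sigma_0)\,r_d(N),\qquad N\ge d+1,$$
for the continuous-time system driven by exact Gaussian expectations. Dimension-free bounds, estimated moments, and time discretization are explicitly left aside [1, Remark 2.8]. We gather these three points into one question.

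**Open problem 1.1 (Uniformity in the dimension).** Over well-conditioned problems, is the all-time error of order $d\,r_d(N)$ with a constant independent of $d$ and $N$? Does the same bound hold when Gaussian expectations are replaced by particle averages and time is discretized?

The kernel is not translation invariant, and means of order $\sqrt d$ are typical. The flow can then have both rates of order $d$ and relaxation times of order $d$, so Gronwall's inequality is far too costly. On the other hand, the gap between $N^{-1}$ and $N^{-2/d}$ can absorb an amplification of at most $e^{O(d)}$. Under the normalization (2.1) below, with Gaussian i.i.d. initialization, we answer both questions affirmatively. The main steps are as follows.

1. A Lyapunov bound controls the second moment for every $N\ge1$, including singular clouds and Euler steps.
2. Modulo rotations, the Hessian of the energy is bounded below by minus a constant times the speed of the flow. The total length of the flow is $O(\sqrt d\log(ed))$.
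3. These facts give stability under persistent forcing with a subexponential constant. Sampling and discretization errors both enter as forcing.
4. The entire error curve is then close to that of independent sampling. This yields the dimension-free bound and the exact leading constant.

A counterexample shows that the stability constant must grow at least like $\exp(cd^{1/4})$.

## 2 Model and main results

Here we fix notation, define the particle schemes, and state the deterministic estimate and its probabilistic consequences.

Let $\pi\propto e^{-V}$ with $V\in C^2(\mathbb R^d)$, let $x_V$ minimize $V$, and let $\rho_0=\mathcal N(\mu_0,\Sigma_0)$. Throughout we assume that, for some $\Lambda\ge1$,
$$\Lambda^{-1}I\preceq\nabla^2V\preceq\Lambda I,\qquad \Lambda^{-1}I\preceq\Sigma_0\preceq\Lambda I,\qquad |\mu_0|^2,\ |x_V|^2\le\Lambda d. \tag{2.1}$$
Every problem covered by [1, Theorem 2.2] satisfies (2.1) for some $\Lambda$. The constants $C,c>0$ may vary between lines and **depend only on $\Lambda$**; $C_0,c_0$ are absolute. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, $\gamma=\mathcal N(0,I_d)$, $Z\sim\gamma$, and $M_2(\nu)=\int|x|^2d\nu$. The Gaussian with the same mean and covariance as $\nu$, possibly degenerate, is denoted by $\mathcal G\nu$.

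Put $\bar x=(x,1)$. We identify an affine map $x\mapsto Bx+b$ and an affine vector field $x\mapsto Lx+y$ with the matrices
$$[B,b]=\begin{pmatrix}B&b\\0&1\end{pmatrix},\qquad (L,y)=\begin{pmatrix}L&y\\0&0\end{pmatrix}.$$
Gradients are padded with a zero. An orthogonal matrix $O\in O(d)$ is identified with $[O,0]$, and a skew-symmetric matrix $\Omega$ with $(\Omega,0)$. Set $J=(I,0)$ and
$$P(\nu)=\int\nabla V(x)\bar x^\top\nu(dx),\qquad U(\nu)=J-P(\nu).$$
The SVGD velocity of $\nu$ for the kernel $K_1$ is $x\mapsto U(\nu)\bar x$. For $\nu=\mathcal N(\mu,\Sigma)$, Gaussian integration by parts gives
$$U(\nu)=(D,-m),\qquad D=I-\Gamma\Sigma-m\mu^\top,\qquad m=\mathbb E_\nu\nabla V,\quad\Gamma=\mathbb E_\nu\nabla^2V. \tag{2.2}$$

For an affine map $g$, abbreviate $U(g)=U(g_\#\gamma)$. The mean-field law is $\rho_t=(g_t)_\#\gamma=\mathcal N(\mu_t,\Sigma_t)$, where
$$\dot g_t=U(g_t)g_t,\qquad g_0=[\Sigma_0^{1/2},\mu_0]. \tag{2.3}$$
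Its moments solve $\dot\mu=D\mu-m$ and $\dot\Sigma=D\Sigma+\Sigma D^\top$, which is the moment flow of [1, 13].

The particles start from i.i.d. samples of $\rho_0$ and satisfy
$$\dot X_i=U(\mathcal T\zeta_{N,t})\bar X_i,\qquad \zeta_{N,t}=\frac1N\sum_{i=1}^N\delta_{X_i(t)}. \tag{2.4}$$
The choice $\mathcal T=\mathcal G$ is the *projected* system of [1]. The choice $\mathcal T=\mathrm{id}$ is *ordinary* SVGD with kernel $K_1$.

For $0<\tau\le1$, the *Euler scheme* uses the times $t_0=0$ and
$$t_{k+1}=t_k+\min\Big\{\tau,\ \frac1{\Lambda(1+M_2(\zeta_{N,t_k}))}\Big\}, \tag{2.5}$$
and freezes the right side of (2.4) at time $t_k$ on $[t_k,t_{k+1})$. The value $\tau=0$ stands for continuous time. All paths are continuous, so the suprema below are measurable.

Finally, put
$$S_d=\exp\big(C_*\sqrt d\log(ed)\big),$$
where $C_*$ is a sufficiently large constant depending only on $\Lambda$.

**Theorem 2.1 (Deterministic all-time stability).** *Assume (2.1). Let $(h_t)_{0\le t\le T}$ be a Lipschitz path of affine maps with $\|\dot h_t-U(h_t)h_t\|\le\varepsilon$ for almost every $t$. If $\delta=\|h_0-g_0\|+\varepsilon\le1/S_d$, then*
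$$\sup_{0\le t\le T}\ \min_{O\in O(d)}\|h_tO-g_t\|\le S_d\,\delta.$$
*The constant does not depend on $T$.*

As in [1], let
$$r_d(N)=\begin{cases}N^{-1}\{1+\log\log(e^e+N)\},&d=1,\\ N^{-1}(1+\log N)^2,&d=2,\\ N^{-2/d},&d\ge3.\end{cases}$$

**Theorem 2.2 (Dimension-free particle convergence).** *Assume (2.1), and draw the initial particles i.i.d. from $\rho_0$. For all $d\ge1$, $N\ge1$, and $0\le\tau\le N^{-1/2}$, the projected and ordinary systems are defined for all time and satisfy*
$$\mathbb E\Big[\sup_{t\ge0}W_2^2(\zeta_{N,t},\rho_t)\Big]\le C\,d\,r_d(N), \tag{2.6}$$
*where $C$ depends only on $\Lambda$. For $d\ge d_0(\Lambda)$ one may take $C=C_0\Lambda^3$.*

**Proposition 2.3 (Joint sharpness in $d$ and $N$).** *In the setting of Theorem 2.2, the left side of (2.6) is at least $c_0\Lambda^{-1}d\,r_d(N)$.*

Theorem 2.2 follows from a finer comparison. Let $w_N(\Sigma)^2$ be the expected squared $W_2$ distance between $\mathcal N(0,\Sigma)$ and the empirical measure of $N$ independent samples from it. Put $\ell_1(N)=1$ and $\ell_d(N)=\log(eN)$ for $d\ge2$.

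**Theorem 2.4 (Comparison with independent sampling).** *Assume (2.1) and i.i.d. initialization from $\rho_0$. For both systems and all $d\ge1$, $N\ge1$, and $0\le\tau\le1$,*
$$\mathbb E\Big[\sup_{t\ge0}W_2^2(\mathcal G\zeta_{N,t},\rho_t)\Big]\le S_d\Big(\frac1N+\tau^2\Big), \tag{2.7}$$
$$\mathbb E\Big[\sup_{t\ge0}\big|W_2(\zeta_{N,t},\rho_t)-w_N(\Sigma_t)\big|^2\Big]\le S_d\Big(\frac{\ell_d(N)}N+\tau^2\Big). \tag{2.8}$$

**Corollary 2.5 (Exact leading constant).** *In the setting of Theorem 2.2, there is a sequence $\omega_N\to0$, depending only on $\Lambda$, such that for every $d$ and every $N\ge S_d^4$,*
$$\left|\frac{\mathbb E\sup_tW_2^2(\zeta_{N,t},\rho_t)}{\sup_tw_N(\Sigma_t)^2}-1\right|\le\omega_N.$$

Let $\rho_*$ be the Gaussian minimizing $\mathrm{KL}(\cdot\,\|\,\pi)$.

**Corollary 2.6 (Last iterate).** *In the setting of Theorem 2.2, for every $t\ge0$,*
$$\mathbb EW_2^2(\zeta_{N,t},\rho_*)\le Cd\,\{r_d(N)+e^{-ct/d}\}.$$

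**Remark 2.7 (Scope).** The constant is dimension-free, but the rate is not. A small error per coordinate requires exponentially many particles, as it does for any $N$-point approximation of $\rho_0$; see Lemma 6.3. For $N\le d$ the empirical covariance is singular, but (2.4) remains well defined because it involves no matrix inverse.

## 3 Proof overview

This section explains how the estimates of Sections 4–7 fit together.

The mean-field flow decreases a reverse-KL energy at rate $\|U(g_t)\|^2$. Section 4 shows that $\|g_t\|^2$ and $\|g_t^{-1}\|_{\rm op}^2$ are $O(d)$, which gives relaxation at rate $c/d$. In the drift matrix $D$, the mean enters explicitly only through a rank-one term. Exploiting this, we bound the length $\int_0^\infty\|U(g_t)\|dt$ by $C\sqrt d\log(ed)$.

Section 5 measures a perturbation $h$ by $\Delta=\min_O\|hOg^{-1}-I\|$. The energy is not convex in $g$. However, after subtracting a suitable infinitesimal rotation, its failure of convexity is at most proportional to $\|U(g)\|$, with no factor of $|\mu|$. This leads to
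$$\dot\Delta\le\big(C\|U(g_t)\|-c/d\big)\Delta+C\sqrt d\,\varepsilon,$$
so the amplification is exponential in the length of the flow rather than in its duration.

Each particle scheme is a forced version of (2.3), with forcing of size $\mathrm{poly}(d)(N^{-1/2}+\tau)$. Sections 6 and 7 turn this into Theorem 2.4. For $N>e^d$ and $d\ge3$, the factor $S_d$ is absorbed by the gap between $N^{-1}$ and $N^{-2/d}$. For $N\le e^d$, a second-moment bound already has the right order.

## 4 A priori bounds and length of the flow

We first bound second moments for all schemes, then study the mean-field trajectory more closely.

**Lemma 4.1 (Second moments).** *The mean-field flow and all particle schemes, from any initial cloud, are uniquely defined for all time. If $\nu_t$ denotes $\rho_t$ or $\zeta_{N,t}$, then*
$$\sup_{t\ge0}\int|x-x_V|^2d\nu_t\le\Lambda^2\int|x-x_V|^2d\nu_0+5\Lambda^3d. \tag{4.1}$$

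*Proof.* The vector fields are locally Lipschitz. For the projected system, this follows because $\mathcal G\zeta$ is the law of $\hat\mu+N^{-1/2}\sum_jZ_j(x_j-\hat\mu)$, where $\hat\mu$ is the mean of the cloud and the $Z_j$ are independent scalar standard Gaussians.

The operation $\mathcal T$ commutes with affine maps and preserves the first two moments. We may therefore replace $\zeta_{N,t}$ by $\mathcal T\zeta_{N,t}$, so that $\nu_t$ is transported by its own field $U=J-P$, with $P=P(\nu_t)$. Let $u(t)=\int Vd\nu_t$. In continuous time,
$$\dot u=\langle P,U\rangle\le\tfrac12\big(\|P+U\|^2-\|P\|^2\big)=\tfrac12\big(d-\|P\|^2\big).$$
For an Euler step or partial step of length $s$, Taylor's theorem and (2.5) bound the increment of $u$ by
$$s\langle P,U\rangle+\tfrac\Lambda2s^2(1+M_2)\|U\|^2\le s\langle P,U\rangle+\tfrac s2\|U\|^2=\tfrac s2\big(d-\|P\|^2\big).$$
By convexity,
$$\sqrt d\,\|P\|\ge\operatorname{tr}P=\int\nabla V(x)\cdot x\,d\nu_t\ge u-V(0).$$
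Thus $u$ cannot increase from a value above $V(0)+d$, and a single step increases it by at most $d/2$. Hence $u(t)\le\max\{u(0),V(0)+2d\}$. The bounds
$$\tfrac1{2\Lambda}|x-x_V|^2\le V(x)-V(x_V)\le\tfrac\Lambda2|x-x_V|^2$$
now give (4.1). This excludes explosion and keeps the Euler steps bounded away from zero. ∎

In particular, $\operatorname{tr}\Sigma_t\le10\Lambda^3d$ and $\|g_t\|^2\le Cd$.

We also record some Lipschitz bounds. For a law $\eta$, put $\Psi_\eta(h)=\int\nabla V(hz)\bar z^\top\eta(dz)$, so that $U(h_\#\eta)=J-\Psi_\eta(h)h^\top$. The coordinates of $\bar Z$ are orthonormal, so Bessel's inequality shows that $\Psi_\gamma$ is $\Lambda$-Lipschitz and that $\|\Psi_\gamma(h)\|\le\Lambda(\|h\|+|x_V|)$. Consequently, for $\|h\|,\|h'\|\le C\sqrt d$,
$$\|\Psi_\gamma(h)\|\le C\sqrt d,\qquad\|U(h)\|\le Cd,\qquad\|U(h)-U(h')\|\le C\sqrt d\,\|h-h'\|. \tag{4.2}$$

**Lemma 4.2 (Spectral floor).** *For all $t\ge0$, $\|g_t^{-1}\|_{\rm op}^2\le Cd$. In particular, $\Sigma_t\succeq(c/d)I$.*

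*Proof.* Let
$$M=gg^\top=\begin{pmatrix}\Sigma+\mu\mu^\top&\mu\\\mu^\top&1\end{pmatrix},\qquad\widetilde\Gamma=(\Gamma,\,m-\Gamma\mu).$$
Then $U=J-\widetilde\Gamma M$ and $\dot M=UM+MU^\top$. By Lemma 4.1, $|\mu|$ and $|m-\Gamma\mu|$ are at most $C\sqrt d$.

Let $v=(v',v_0)$ be a unit eigenvector of $M$ with eigenvalue $\lambda\le1/2$. The last row of the eigenvalue equation reads $\mu\cdot v'=(\lambda-1)v_0$, so $|v_0|\le2|\mu||v'|$. Therefore
$$v^\top\dot Mv=2\lambda\big\{|v'|^2-\lambda v'^\top\Gamma v'-\lambda v_0\,v'\cdot(m-\Gamma\mu)\big\}\ge2\lambda|v'|^2(1-C\lambda d).$$
It follows that $\lambda_{\min}(M)$ is nondecreasing whenever it lies below $c/d$. Initially, $\|g_0^{-1}\|_{\rm op}^2\le C(1+|\mu_0|^2)\le Cd$. The last assertion holds because $\Sigma^{-1}$ is a principal block of $M^{-1}$. ∎

For invertible $g$, define
$$F(g)=\mathbb EV(gZ)-\log|\det g|,\qquad\mathcal E=F-\min F.$$
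Up to a constant, $F(g)$ equals $\mathrm{KL}(g_\#\gamma\|\pi)$. It is $C^2$ by dominated convergence, and $F(gO)=F(g)$. For every affine field $Y$, its first and second derivatives satisfy
$$F'(g)[Yg]=-\langle U(g),Y\rangle, \tag{4.3}$$
$$Q_g(Y):=F''(g)[Yg,Yg]\ge\Lambda^{-1}\|Yg\|^2+\operatorname{tr}Y^2. \tag{4.4}$$
Hence $\dot{\mathcal E}=-\|U\|^2$ along (2.3).

On maps $[A,\mu]$ with $A$ symmetric positive definite, $F$ is $\Lambda^{-1}$-strongly convex and diverges at the boundary and at infinity. It has a unique minimizer $[A_*,\mu_*]$, and
$$W_2^2(g_\#\gamma,\rho_*)\le2\Lambda\,\mathcal E(g). \tag{4.5}$$
Also $\mathcal E(g_0)\le Cd$. Indeed, $F(g_0)\le V(x_V)+Cd$, while
$$F([A,\mu])\ge V(x_V)+\sum_j\Big(\frac{a_j^2}{2\Lambda}-\log a_j\Big)\ge V(x_V)-Cd,$$
where the $a_j$ are the eigenvalues of $A$.

**Proposition 4.3 (Convergence and length).** *Along (2.3), $\mathcal E(g_t)\le Cd\,e^{-ct/d}$ and*
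$$\int_0^\infty\|U(g_t)\|\,dt\le C\sqrt d\log(ed). \tag{4.6}$$

*Proof.* Fix $t$, put $A=\Sigma_t^{1/2}$, and let $\hat A\succeq A$. Strong convexity of $V$ gives
$$\mathbb EV(\mu+AZ)-\mathbb EV(\mu_*+A_*Z)\le m\cdot(\mu-\mu_*)+\langle\Gamma A,A-A_*\rangle-\frac{|\mu-\mu_*|^2+\|A-A_*\|^2}{2\Lambda}.$$
Concavity of $\log\det$ at $\hat A$, followed by $\hat A\succeq A$, gives
$$\log\det A_*\le\log\det\hat A+\langle\hat A^{-1},A_*-A\rangle.$$
Adding these and completing the square, we obtain
$$\mathcal E\le\log\frac{\det\hat A}{\det A}+\frac\Lambda2\big(|m|^2+\|G\|^2\big),\qquad G=\Gamma A-\hat A^{-1}. \tag{4.7}$$

First take $\hat A=A$. Then $|m|^2+\|G\|^2=\|Ug^{-\top}\|^2$, so Lemma 4.2 yields
$$\mathcal E\le Cd\,\|U\|^2. \tag{4.8}$$
This proves the exponential decay.

Next obtain $\hat A$ from $A$ by raising all eigenvalues below $a_0=(2\Lambda)^{-1/2}$ to $a_0$. Let $\Pi$ be the spectral projection onto these small eigenvalues, and let $k$ be its rank. If $v$ lies in the range of $\Pi$ and is orthogonal to $\mu$, then $|Dv|=|v-\Gamma\Sigma v|\ge|v|/2$. Thus $k\le1+4\|D\|^2$. By Lemma 4.2, the logarithm in (4.7) is at most $Ck\log(ed)$. Moreover, $\|G\Pi\|^2\le Ck$.

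On the remaining eigenspaces,
$$G(I-\Pi)=-(D+m\mu^\top)A^{-1}(I-\Pi).$$
The rank-one term vanishes on a hyperplane, so
$$\|G(I-\Pi)\|^2\le\|G\|_{\rm op}^2+a_0^{-2}\|D\|^2.$$
Finally, $\|G\|_{\rm op}^2\le C(1+\|\Sigma\|_{\rm op})$ and
$$\|\Sigma\|_{\rm op}\le\Lambda\|\Gamma\Sigma\|_{\rm op}\le\Lambda(1+\|D\|+|m||\mu|).$$
With $l=\log(ed)$, these estimates give
$$\mathcal E\le C_1l\,(1+\|U\|^2)+C_1\sqrt d\,\|U\|.$$
When $\mathcal E\ge2C_1l$, it follows that $\|U\|^{-1}\le C(\sqrt{l/\mathcal E}+\sqrt d/\mathcal E)$. For smaller $\mathcal E$ we use (4.8). Since $\|U\|\,dt=-d\mathcal E/\|U\|$ and $\mathcal E(g_0)\le Cd$,
$$\int_0^\infty\|U\|\,dt\le C\int_0^{2C_1l}\sqrt{\frac dx}\,dx+C\int_{2C_1l}^{Cd}\Big(\sqrt{\frac lx}+\frac{\sqrt d}x\Big)dx\le C\sqrt d\,l.\qquad∎$$

## 5 All-time stability with a subexponential constant

The following lemma is the central estimate. Its constant involves neither the dimension nor the mean and covariance of $g_\#\gamma$.

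**Lemma 5.1 (Convexity modulo rotations).** *For every invertible affine map $g$ and every affine field $Y$,*
$$Q_g(Y)\ge\frac1{2\Lambda}\inf_{\Omega^\top=-\Omega}\|Yg-g\Omega\|^2-C\|U(g)\|_{\rm op}\|Y\|^2.$$

*Proof.* Write $g=[B,\mu]$, $\Sigma=BB^\top$, $Y=(L,y)$, and $u=\|U(g)\|_{\rm op}$. Let $u_0\le1/(2\Lambda^2)$ be a small constant depending only on $\Lambda$. If $u>u_0$, the claim follows from (4.4) and $\operatorname{tr}Y^2\ge-\|Y\|^2$, with $\Omega=0$. Assume from now on that $u\le u_0$, so $\|D\|_{\rm op},|m|\le u_0$.

Choose an orthonormal basis with $\mu=|\mu|e_1$, and use block notation for $\mathbb Re_1\oplus e_1^\perp$:
$$\Sigma=\begin{pmatrix}\sigma&p^\top\\p&\Theta\end{pmatrix}.$$
By (2.2), $\Sigma v=\Gamma^{-1}\{v-Dv-(\mu\cdot v)m\}$. Applying this to $v\perp e_1$ and then to $v=e_1$ gives
$$\frac1{2\Lambda}I\preceq\Theta\preceq2\Lambda I,\qquad|p|\le2\Lambda,\qquad\sigma\le C(1+|\mu|). \tag{5.1}$$

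We construct $R$ such that $R\Sigma$ is skew-symmetric and $L-R$ is block triangular with a symmetric lower block. Let $q=L_{21}$ and $\theta=\Theta^{-1}p$. Let $H$ be the symmetric solution of
$$H\Theta+\Theta H=L_{22}\Theta+\Theta L_{22}^\top+qp^\top+pq^\top.$$
Set
$$R=\begin{pmatrix}a&b^\top\\q&G\end{pmatrix},\qquad G=L_{22}-H,\qquad a=\theta\cdot q,\qquad b=-\Theta^{-1}(ap+\sigma q+Gp).$$
Skew-symmetry of $R\Sigma$ amounts to the three equations
$$qp^\top+pq^\top+G\Theta+\Theta G^\top=0,\qquad ap+\Theta b+\sigma q+Gp=0,\qquad a\sigma+b\cdot p=0.$$
The first two hold by definition. Testing the first against $\theta$ on both sides gives $\theta^\top Gp=-a\,\theta\cdot p$. Hence $b\cdot p=-a\sigma$, which is the third. By construction,
$$\operatorname{tr}(L-R)^2=(L_{11}-a)^2+\|H\|^2\ge0. \tag{5.2}$$

Let $\bar R=(R,-R\mu)$. By (5.1), $\|G\|\le C\|L\|$ and $|a|\le C|q|$. Since $|\mu||q|\le|L\mu|$, both $|b|$ and $|R\mu|$ are at most $C(\|L\|+|L\mu|)$. Therefore
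$$\|\bar R\|\le C(\|L\|+|L\mu|). \tag{5.3}$$

The matrix $\Omega=B^{-1}RB$ is skew-symmetric, and $\bar Rg=g\Omega$. Rotation invariance gives $F'(g)[g\Omega]=0$ for all $g$. Differentiate this identity in a direction $Y'g$, keeping $\Omega$ fixed, and use (4.3). The result is
$$F''(g)[Y'g,\bar Rg]=\langle U(g),Y'\bar R\rangle.$$
Taking $Y'=Y$ and $Y'=\bar R$ yields
$$Q_g(Y)=Q_g(Y-\bar R)+\langle U(g),(2Y-\bar R)\bar R\rangle.$$
Put $z=\|Yg-g\Omega\|$. The last column of $Yg-g\Omega$ is $L\mu+y$, so $|L\mu|\le\|Y\|+z$. Now (4.4), (5.2), and (5.3) give
$$Q_g(Y)\ge\Lambda^{-1}z^2-Cu(\|Y\|^2+z^2).$$
Choose $u_0$ so that $Cu_0\le1/(2\Lambda)$. For $d=1$ the lower blocks are empty and $R=0$. ∎

*Proof of Theorem 2.1.* The function $\Delta(t)=\min_O\|h_tOg_t^{-1}-I\|$ is Lipschitz on $[0,T]$. Let $\delta_1\le1/4$ be a small constant. Consider a time at which $h$ and $\Delta$ are differentiable and $\Delta\le\delta_1d^{-2}$. Fix a minimizer $O$ and put $Y=hOg^{-1}-I$, which is an affine field.

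With $O$ frozen, $\|Y\|^2$ touches $\Delta^2$ from above, so $\Delta\dot\Delta=\langle Y,\dot Y\rangle$. Writing $r=\dot h-U(h)h$, we have
$$\dot Y=U(h)-U(g)+U(h)Y-YU(g)+rOg^{-1}. \tag{5.4}$$

Interpolate by $g^s=(I+sY)g$, so that $g^1=hO$. By (4.2),
$$\|U(g^s)\|_{\rm op}\le\kappa:=\|U(g)\|+Cd\,\Delta,\qquad0\le s\le1.$$
Let $\phi(s)=F(g^s)$. Formula (4.3) gives $\phi'(s)=-\langle U(g^s),Y(I+sY)^{-1}\rangle$, and hence
$$\langle U(h)-U(g),Y\rangle=-\int_0^1\phi''(s)\,ds+\langle U(h),Y^2(I+Y)^{-1}\rangle. \tag{5.5}$$
Since $\phi''(s)=Q_{g^s}(Y(I+sY)^{-1})$, Lemma 5.1 gives
$$\phi''(s)\ge\frac1{2\Lambda}\inf_\Omega\|Yg-g^s\Omega\|^2-C\kappa\Delta^2. \tag{5.6}$$

To bound the infimum, fix a skew-symmetric $\Omega$ and put $R=g\Omega g^{-1}$ and $R'=(I+Y)R$. Minimality of $O$ gives $\langle Y,R'\rangle=0$. Also $\|YR\|\le\|R'\|/2$, because $\|Y\|\le1/4$. Thus
$$\|Y-(I+sY)R\|\ge\|Y-R'\|-\tfrac12\|R'\|\ge\tfrac12\|Y-R'\|\ge\tfrac12\Delta.$$
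Since $Yg-g^s\Omega=\{Y-(I+sY)R\}g$, Lemma 4.2 shows that the infimum in (5.6) is at least $c\Delta^2/d$.

Combining (5.4)–(5.6), we find
$$\Delta\dot\Delta\le\big(C\|U(g)\|+Cd\,\Delta-c/d\big)\Delta^2+C\sqrt d\,\varepsilon\Delta.$$
For small $\delta_1$, the term $Cd\,\Delta$ is absorbed by $c/d$. Therefore, almost everywhere on $\{\Delta\le\delta_1d^{-2}\}$,
$$\dot\Delta\le\big(C\|U(g_t)\|-c/d\big)\Delta+C\sqrt d\,\varepsilon.$$
We have $\Delta(0)\le C\sqrt d\,\|h_0-g_0\|$. Gronwall's inequality and (4.6) give
$$\Delta(t)\le Cd^{3/2}\exp\big(C\sqrt d\log(ed)\big)\,\delta$$
until $\Delta$ first reaches $\delta_1d^{-2}$. If $C_*$ is large and $\delta\le1/S_d$, the right side stays below that threshold, so the estimate holds on all of $[0,T]$. Finally, $\min_O\|h_tO-g_t\|\le C\sqrt d\,\Delta(t)$. ∎

## 6 Sampling error and matching error

This section contains the statistical inputs. They are uniform over affine maps because the particle trajectory depends on the sample.

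Write $X_i(0)=g_0\xi_i$ with $\xi_i$ i.i.d. from $\gamma$. Let $\nu_N=N^{-1}\sum_i\delta_{\xi_i}$ and $\eta=\mathcal T\nu_N$. If $\bar\xi$ and $\widehat S$ are the mean and covariance of $\nu_N$, then $\mathcal G\nu_N=k_\#\gamma$ with $k=[\widehat S^{1/2},\bar\xi]$. The Wishart second moments give
$$\mathbb E\|k-I\|^2\le\mathbb E\|\widehat S-I\|^2+\frac dN=\frac{(N-1)d(d+1)+d}{N^2}+\frac dN\le\frac{C_0d^2}N. \tag{6.1}$$
Put $\varrho=2+\sup_t\|g_t\|\le C\sqrt d$, let $\mathcal H$ be the set of affine maps with $\|h\|\le\varrho$, and define
$$e_N=\min\Big\{1,\ \sup_{h\in\mathcal H}\|\Psi_\eta(h)-\Psi_\gamma(h)\|\Big\}.$$

**Lemma 6.1 (Force error).** *For both choices of $\mathcal T$, $\mathbb Ee_N^2\le Cd^7/N$.*

*Proof.* If $\eta=k_\#\gamma$, then $\Psi_\eta(h)=\Psi_\gamma(hk)k^\top$. When $\|k-I\|\le1$, (4.2) and the Lipschitz bound on $\Psi_\gamma$ give $e_N\le C\sqrt d\,\|k-I\|$. The same bound is trivial otherwise. Now apply (6.1).

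If $\eta=\nu_N$, each matrix entry is an empirical average of $\partial_aV(hz)\bar z_b$. This function is Lipschitz in $h$ with constant $\Lambda|\bar z|^2$. After symmetrization, the process has conditionally sub-Gaussian increments for the metric
$$\Lambda N^{-1}\Big(\sum_i(1+|\xi_i|^2)^2\Big)^{1/2}\|h-h'\|.$$
The index set lies in a ball of radius $\varrho$ in dimension $d(d+1)$. Dudley's entropy inequality [16, Section 8.1] bounds the mean square of the supremum of the increments by $Cd^2\varrho^2\,\mathbb E|\bar Z|^4/N\le Cd^5/N$. The value at $h=[0,0]$ has variance at most $Cd/N$. Sum over the $d(d+1)$ entries. ∎

For a $d\times d$ matrix $B$, let $f_B=W_2(B_\#\nu_N,B_\#\gamma)$. Then $\|f_B\|_{L^2}=w_N(BB^\top)$. Coupling $Bx$ with $B'x$ gives
$$|f_B-f_{B'}|\le\big(1+M_2(\nu_N)^{1/2}\big)\|B-B'\|,\qquad|w_N(BB^\top)-w_N(B'B'^\top)|\le2\|B-B'\|. \tag{6.2}$$

**Lemma 6.2 (Uniform concentration).** *We have*
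$$\mathbb E\sup_{\|B\|\le1}|f_B-w_N(BB^\top)|^2\le C_0d^2\ell_d(N)/N.$$

*Proof.* For $\|B\|\le1$, the variable $f_B$ is an $N^{-1/2}$-Lipschitz function of $(\xi_1,\dots,\xi_N)$. By Gaussian concentration, $f_B-\mathbb Ef_B$ is sub-Gaussian with variance proxy $1/N$. In particular, $0\le\|f_B\|_{L^2}-\mathbb Ef_B\le N^{-1/2}$.

For $d=1$, we have $f_B=|B|f_1$, and the claim follows. For $d\ge2$, take an $N^{-1/2}$-net of the unit ball with at most $(3\sqrt N)^{d^2}$ points. The maximum over the net has mean square at most $C_0d^2\log(eN)/N$. By (6.2), passing from the net to the ball costs at most $C_0d/N$ in mean square. ∎

**Lemma 6.3 (Gaussian matching).** *For all $d,N\ge1$ and $\Sigma\succ0$,*
$$\lambda_{\min}(\Sigma)\,w_N(I)^2\le w_N(\Sigma)^2\le\frac{\operatorname{tr}\Sigma}d\,w_N(I)^2, \tag{6.3}$$
$$c_0\,d\,r_d(N)\le w_N(I)^2\le C_0\,d\,r_d(N). \tag{6.4}$$

*Proof.* The quantity $f_{\Sigma^{1/2}}^2$ is the infimum of $\int(x-y)^\top\Sigma(x-y)$ over couplings of $\nu_N$ and $\gamma$. This gives the lower bound in (6.3) and shows that $w_N(\Sigma)^2$ is concave in $\Sigma$. It is also invariant under orthogonal conjugation. Averaging over $O(d)$ gives the upper bound.

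The upper bounds in (6.4), and the lower bounds for $d\le2$, are published results:

- For $d=1$, $w_N(I)^2$ has order $N^{-1}\log\log N$ [5, Corollary 6.14].
- For $d=2$, it has order $N^{-1}(\log N)^2$ [9, 14].
- For $d=3,4$, it is $O(N^{-2/d})$ [10, Theorem 1.1].
- For $d\ge5$, [7, Theorem 1(iii)] with $p=2$, $q=4$, and the Euclidean norm gives $w_N(I)^2\le K_d(\mathbb E|Z|^4)^{1/2}N^{-2/d}$. The explicit constants $K_d$ are bounded as $d\to\infty$ [7, Section 2.4], and $\mathbb E|Z|^4=d(d+2)$.

For $d\ge3$, the lower bound is Shannon's. If $Z'$ takes at most $N$ values, the maximum-entropy property of the Gaussian gives
$$\log N\ge I(Z;Z')\ge\frac d2\log\frac d{\mathbb E|Z-Z'|^2}.$$
Thus every $N$-point measure has squared distance at least $dN^{-2/d}$ from $\gamma$. ∎

## 7 Localization and proof of the main theorem

We now apply Theorem 2.1 on an event where the forcing is small and use Lemma 4.1 on its complement.

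*Proof of Theorem 2.4.* Let $S$ denote a value of $S_d$ for which Theorem 2.1 holds. All schemes have the form $X_i(t)=h_t\xi_i$, where
$$h_0=g_0,\qquad\dot h_t=U\big((h_{t'})_\#\eta\big)h_{t'}.$$
Here $t'=t$ in continuous time, and $t'$ is the most recent grid point for the Euler scheme.

Suppose that $e_N<1$ and that the path has remained in $\mathcal H$ up to time $t$. Replacing $\eta$ by $\gamma$ changes the right side by at most $\varrho^2e_N$. By (4.2), the speed of $h$ is at most $Cd^{3/2}$, and $h\mapsto U(h)h$ is $Cd$-Lipschitz on $\mathcal H$. Hence, for a constant $C_2\ge1$,
$$\|\dot h_t-U(h_t)h_t\|\le\varepsilon:=C_2d^{5/2}(e_N+\tau).$$
Lemma 6.1 gives $\mathbb E\varepsilon^2\le Cd^{12}(N^{-1}+\tau^2)$.

Let $\mathcal B=\{S\varepsilon<1\}$; on this event $e_N<1$. On $\mathcal B$, Theorem 2.1 gives $\|h_t\|\le\|g_t\|+1\le\varrho-1$ up to the first exit from $\mathcal H$. So no exit occurs, and
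$$\sup_{t\ge0}\min_O\|h_tO-g_t\|\le S\varepsilon.$$
In particular, $W_2((h_t)_\#\gamma,\rho_t)\le S\varepsilon$. Since $\mathcal G\zeta_{N,t}=(h_tk)_\#\gamma$, on $\mathcal B$ we have
$$\sup_tW_2(\mathcal G\zeta_{N,t},\rho_t)\le S\varepsilon+\varrho\|k-I\|. \tag{7.1}$$

Let $B_t$ be the linear part of $h_t$. Then $W_2(\zeta_{N,t},(h_t)_\#\gamma)=f_{B_t}$, and (6.2) gives $|w_N(B_tB_t^\top)-w_N(\Sigma_t)|\le2S\varepsilon$. By homogeneity of $f_B$, on $\mathcal B$,
$$\sup_t|W_2(\zeta_{N,t},\rho_t)-w_N(\Sigma_t)|\le3S\varepsilon+\varrho\sup_{\|B\|\le1}|f_B-w_N(BB^\top)|. \tag{7.2}$$

On the whole probability space, Lemma 4.1 bounds the squares of the left sides of (7.1) and (7.2) by $C(d+M_2)$, where $M_2=M_2(\nu_N)$. We have
$$d+M_2\le3d+\frac{(M_2-d)^2}d,\qquad\mathbb E(M_2-d)^2=\frac{2d}N.$$
Together with Markov's inequality, this gives
$$\mathbb E\big[(d+M_2)\mathbf 1_{\mathcal B^c}\big]\le3dS^2\,\mathbb E\varepsilon^2+2/N. \tag{7.3}$$

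Combine (7.1)–(7.3) with (6.1) and Lemma 6.2. This proves (2.7) and (2.8) with constant $Cd^{13}S^2$, which is at most $S_d$ after increasing $C_*$. ∎

*Proof of Theorem 2.2.* Since $\tau^2\le1/N$, (2.8), Lemma 6.3, and $\operatorname{tr}\Sigma_t\le10\Lambda^3d$ give
$$\mathbb E\sup_tW_2^2(\zeta_{N,t},\rho_t)\le C_0\Lambda^3d\,r_d(N)+4S_d\,\ell_d(N)/N. \tag{7.4}$$
For $d\le2$, the last term is at most $Cr_d(N)$.

For $d\ge3$ and $N>e^d$,
$$S_d\,\frac{\ell_d(N)}N\le C_0S_dN^{-5/6}\le C_0S_d\,e^{-d/6}N^{-2/d}.$$
The sequence $S_de^{-d/6}$ is bounded and tends to zero.

For $d\ge3$ and $N\le e^d$, we use Lemma 4.1 in place of (7.4). Because $\int|x-x_V|^2d\rho_0\le5\Lambda d$,
$$\mathbb E\sup_tW_2^2(\zeta_{N,t},\rho_t)\le40\Lambda^3d\le40e^2\Lambda^3\,dN^{-2/d}.$$
This proves (2.6) in every case, and also the assertion for $d\ge d_0(\Lambda)$. ∎

*Proof of Proposition 2.3.* The contribution of time zero is $w_N(\Sigma_0)^2$. Apply Lemma 6.3. ∎

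*Proof of Corollary 2.5.* By (2.8) and the triangle inequality in $L^2$, the square root of the ratio differs from one by at most $\kappa$, where
$$\kappa^2=\frac{2S_d\,\ell_d(N)}{N\,w_N(\Sigma_0)^2}\le\frac{CS_d\,\ell_d(N)}{N\,r_d(N)}.$$
For $d=1,2$, this tends to zero at rates $1/\log\log N$ and $1/\log N$, respectively. For $d\ge3$ and $N\ge S_d^4$, it is at most $CN^{-1/12}\log(eN)$. ∎

*Proof of Corollary 2.6.* Combine Theorem 2.2 with (4.5) and Proposition 4.3. ∎

## 8 Why a polynomial stability constant is impossible

In view of Theorem 2.2, one might expect $S_d$ to be replaceable by a power of $d$. We show that this fails both in Theorem 2.1 and in (2.7). In the example, a slow change in the variance of $d-2$ coordinates drives a rapidly rotating force on the other two.

**Proposition 8.1 (Stretched-exponential sensitivity).** *There is an absolute $c>0$ with the following property. For every sufficiently large $d$, there are a smooth potential with $\frac12I\preceq\nabla^2V\preceq\frac32I$, an initial law satisfying (2.1) with $\Lambda=4$, and a time $T$ such that*
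$$\|\partial\mu_T/\partial\mu_0\|_{\rm op}\ge\exp(cd^{1/4}).$$
*For the projected system in continuous time, the empirical mean $\hat\mu_T$ satisfies*
$$\liminf_{N\to\infty}N\,\mathbb E|\hat\mu_T-\mu_T|^2\ge\exp(cd^{1/4}).$$

*Proof.* All constants in this proof are absolute.

*The potential.* Put $n=d-2$ and $R=n^{1/4}$, and write $x=(y,z)\in\mathbb R^2\times\mathbb R^n$. Fix a smooth function $\psi$ whose derivative has compact support in $(0,\infty)$, with
$$\psi(1/2)=0,\qquad\psi'(\sigma)=\frac1{\sigma(1-\sigma^2)}\quad\text{on }[1/4,3/4].$$
Define $\varphi(z)=R\,\psi(|z|/\sqrt n)$ and
$$V(x)=\tfrac12|x|^2-\epsilon R^2\big\{\sin(y_1/R)\cos\varphi(z)+\sin(y_2/R)\sin\varphi(z)\big\}.$$
Since $|\nabla\varphi|\le C/R$ and $\|\nabla^2\varphi\|_{\rm op}\le C/R^3$, we have $\|\nabla^2V-I\|_{\rm op}\le C\epsilon$. Fix $r>1$ so large that $\epsilon=r/(1+r^2)$ makes this bound at most $1/2$. Then $|x_V|\le2|\nabla V(0)|\le2R$.

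*The reduced flow.* By rotational symmetry in $z$, the family $\mathcal N(a,\Theta)\otimes\mathcal N(0,\sigma^2I_n)$ is invariant. On it, $m=(m_y,0)$ and $\Gamma=\Gamma_y\oplus\Gamma_zI_n$, with $\Gamma_z$ scalar. For $\sigma\in[1/4,3/4]$, use the coordinate $\phi=R\psi(\sigma)$. The $O(\cdot)$ terms in this step bound both a function and its first derivatives in $(a,\Theta,\phi)$, uniformly for $(a,\Theta)$ in a fixed bounded set.

Write $|z|=\sigma\chi\sqrt n$, so that $\mathbb E|\chi-1|\le\sqrt2R^{-2}$. Then $\varphi-\phi=R\{\psi(\sigma\chi)-\psi(\sigma)\}$. This variable and its $\sigma$-derivative have $L^1$ norm at most $C/R$. Hence
$$\mathbb Ee^{i\varphi}=e^{i\phi}+O(R^{-1}),\qquad\mathbb E\cos(y_j/R)=1+O(R^{-2}),\qquad\mathbb E\sin(y_j/R)=O(R^{-1}).$$
It follows that
$$m_y=-\epsilon R(\cos\phi,\sin\phi)+O(1),\qquad\Gamma_y=O(1).$$
Moreover, $z\cdot\nabla\varphi=R\sigma\chi\,\psi'(\sigma\chi)=O(R)$. Gaussian integration by parts therefore gives
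$$n\sigma^2\Gamma_z=\mathbb E[z\cdot\nabla_zV]=n\sigma^2+O(R^2).$$
Since $\dot\sigma=\sigma(1-\sigma^2\Gamma_z)$, we obtain $\dot\phi=R+O(R^{-1})$.

Let $\mathsf J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$. Pass to the fast time $s=Rt$ and the rotating variables $b=e^{-\phi\mathsf J}a$ and $\Xi=e^{-\phi\mathsf J}\Theta e^{\phi\mathsf J}$. With $K(b)=\epsilon e_1b^\top-\mathsf J$, the moment equations become
$$\begin{aligned}b'&=\epsilon(1+|b|^2)e_1-\mathsf Jb+O(R^{-1}),\\ \Xi'&=K(b)\Xi+\Xi K(b)^\top+O(R^{-1}),\\ \phi'&=1+O(R^{-1}).\end{aligned} \tag{8.1}$$
The leading part of the first equation vanishes at $b_*=(0,-r)$. Its Jacobian there and the matrix $K(b_*)$ are, respectively,
$$\begin{pmatrix}0&\frac{1-r^2}{1+r^2}\\-1&0\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}0&\frac1{1+r^2}\\-1&0\end{pmatrix}.$$
The first has real eigenvalues $\pm\lambda$ with $\lambda>0$. Write $b-b_*=uv_++wv_-$ in a corresponding unit eigenbasis. The second is similar to a skew-symmetric matrix. Thus the equation $\Xi'=K(b_*)\Xi+\Xi K(b_*)^\top$ preserves some Euclidean norm $\|\cdot\|_*$.

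*A trajectory that stays near the saddle.* Consider the region
$$|u|,|w|\le M/R,\qquad\|\Xi\|_*\le2\|I\|_*,\qquad\sigma\in[1/4,3/4].$$
Choose $M$ large and then $R$ large. By (8.1), $|u|$ is strictly increasing where $|u|=M/R$, and $|w|$ is strictly decreasing where $|w|=M/R$. Also, $\|\Xi\|_*$ and $\sigma$ change at rate at most $C/R$.

Start from $\Xi=I$, $\sigma=1/2$, $w=0$, and $u\in[-M/R,M/R]$. Before time $s_1=c_1R$, with $c_1$ small, an exit can occur only through one of the two faces $u=\pm M/R$, and it is transversal. The sets of initial values that exit through each face before $s_1$ are disjoint, nonempty, and relatively open. By connectedness, some trajectory remains in the region until $s_1$. Its initial law has bounded mean and covariance $I_2\oplus\frac14I_n$, so (2.1) holds with $\Lambda=4$ for large $d$.

*Growth of a variation.* Linearize (8.1) along this trajectory, starting from $\delta b=v_+$, $\delta\Xi=0$, and $\delta\phi=0$. This varies only the initial mean. Up to errors of order $R^{-1}$ times the size of the variation,
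$$\delta u'=\lambda\,\delta u,\qquad\delta w'=-\lambda\,\delta w,\qquad\delta\phi'=0,\qquad\|\delta\Xi\|_*'\le C|\delta b|.$$
Set $p=|\delta w|+\theta\|\delta\Xi\|_*+\theta^{-1}|\delta\phi|$. Choose $\theta$ small and then $R$ large. On the cone $\{p\le\delta u\}$, the right derivatives satisfy
$$\delta u'\ge\frac\lambda2\,\delta u,\qquad p'\le\frac\lambda4\,\delta u.$$
The cone is therefore invariant, and $\delta u(s_1)\ge e^{\lambda s_1/2}$. Finally,
$$|\delta a|\ge|\delta b|-|b||\delta\phi|\ge(c-C\theta)\,\delta u.$$
For small $\theta$, this proves the first assertion with $T=c_1$.

*The particles.* The empirical moments of the projected system solve the mean-field moment equations, whose time-$T$ map is $C^1$. After centering and multiplication by $\sqrt N$, the initial sample mean and covariance converge in law to independent centered Gaussians. The first limit has covariance $\Sigma_0\succeq I/4$. The delta method and Fatou's lemma give
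$$\liminf_{N\to\infty}N\,\mathbb E|\hat\mu_T-\mu_T|^2\ge\tfrac14\|\partial\mu_T/\partial\mu_0\|_{\rm op}^2.$$
Reducing $c$ finishes the proof. ∎

## 9 An explicit high-dimensional example

A standard family of non-Gaussian posteriors satisfies (2.1) with one value of $\Lambda$ in all dimensions.

**Example 9.1 (Logistic regression with a Gaussian prior).** Let
$$V(x)=\tfrac12|x|^2+\sum_{j=1}^n\log(1+e^{a_j\cdot x}),\qquad\rho_0=\gamma.$$
Suppose that $n\le Kd$ and that the matrix with rows $a_j$ has operator norm at most $K$, where $K\ge1$. Then $I\preceq\nabla^2V\preceq(1+K^2)I$ and $|x_V|\le|\nabla V(0)|\le K\sqrt n$. Thus (2.1) holds with $\Lambda=1+K^3$.

For $d\ge3$, ordinary SVGD with kernel $K_1$ and the Euler steps (2.5), with $\tau\le N^{-1/2}$, therefore has all-time mean-square error of order $dN^{-2/d}$ relative to $\rho_t$. Both the upper and lower constants depend only on $K$.

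## 10 Related work and positioning

We now place the results among earlier ones and identify the borrowed ideas.

The closest result is [1, Theorem 2.2]. Theorem 2.2 contains it as the case $\mathcal T=\mathcal G$, $\tau=0$, $N\ge d+1$, and makes the constant uniform. The separation of moment error from matching error follows [1], and the affine representation goes back to [13]. The stability argument in [1] combines compactness of energy sublevels with local contraction and gives no bound on growth in $d$. Here that argument is replaced by Proposition 4.3 and Lemma 5.1, while Lemma 4.1 replaces the log-Wishart estimate.

Moment matching by the linear kernel was studied in [12]. For Gaussian targets, Balasubramanian, Banerjee, and Korba [2] obtain the rate $r_d(N)$ with the supremum inside the expectation and a dimension-dependent constant. Their Wasserstein bounds for more general kernels concern time averages. Uniform-in-time results for other dynamics include Langevin-regularized SVGD [4] and target-adapted kernels on compact manifolds [15]. We know of no earlier all-time Wasserstein bound for the systems studied here with a dimension-free constant.

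The use of $\int V\,d\zeta$ as a Lyapunov function for SVGD comes from [3]; see also [2]. Convexity of the Gaussian variational objective in square-root coordinates is known from [6] and is closely related to displacement convexity [8]. Bounding the length of a gradient flow by a gradient inequality is Łojasiewicz's method. Section 8 uses Ważewski's principle and the invariant-cone criterion. The matching estimates are taken from [5, 7, 9, 10, 14].

## 11 Implications and limitations

For large $N$, Theorem 2.4 shows that the particle cloud approximates $\rho_t$ as well as fresh independent samples would, simultaneously at all times. Neither estimating the moments from the particles nor taking Euler steps of size at most $N^{-1/2}$ changes the leading constant. Proposition 8.1 shows that the parametric error in the mean behaves quite differently, since its constant can be superpolynomial in $d$.

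Several questions remain. We do not close the gap between $d^{1/4}$ and $\sqrt d\log d$ in the logarithm of the stability constant. The dependence on $\Lambda$ for $d<d_0(\Lambda)$ and the restriction on the step size have not been optimized. The arguments use strong convexity, a bounded Hessian, Gaussian initialization, and the kernel $K_1$. The limit $\rho_*$ is a Gaussian approximation to $\pi$, and its bias is not estimated here.

## 12 Conclusion

Under (2.1) and Gaussian i.i.d. initialization, the all-time particle error of Gaussian SVGD has order $d\,r_d(N)$, with constants independent of dimension and particle number. This holds for projected and ordinary updates, in continuous time and for the stated Euler schemes. The underlying flow can amplify perturbations by a stretched exponential of the dimension, but that amplification is too small to change the Wasserstein rate.
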